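# Independent residuals certify causal models under arbitrary hidden confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

LiNGAM (Shimizu et al. 2005) recovers a causal model from observational data if the true system is linear, acyclic and free of hidden confounders. Its authors conjectured that a fitted model with independent residuals can be trusted, outside pathological cases, even when these properties are not known in advance. We prove such a result for arbitrary measurable mechanisms and arbitrary hidden confounding, assuming that each variable has some private noise whose distribution is not tuned to the mechanisms. (a) If the system is acyclic and the private noise is additive, then almost surely every linear or nonlinear fit with independent residuals gives the true interventional distributions. (b) For a broad class of systems with non-additive noise or feedback, a linear fit still describes the response to noise interventions correctly. (c) In the additive case, the error in the predicted mean effects is bounded by a constant times an observable lack-of-fit statistic, uniformly over all mechanisms that satisfy a moment bound. This yields finite-sample confidence regions that shrink at the parametric rate when the model is right.

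## 1 INTRODUCTION

Shimizu et al. (2005) showed that a linear acyclic model with independent non-gaussian disturbances is determined by its joint distribution. Hoyer et al. (2009) carried the idea over to nonlinear models with additive noise. Such theorems compare members of one model class. They do not exclude that the data came from a system outside the class, with the same distribution and different causal effects.

Shimizu et al. (2005, section 6) raised this difficulty. They proposed checking that the fitted matrix is triangular and that the residuals are independent, and suggested that only "mischievous data designers" could make a wrong model pass. Much of the practical value of these methods depends on whether this is true.

Partial answers are known. If the true system, including its hidden part, is linear, residual independence can be interpreted through the Darmois–Skitovich theorem (Entner et al. 2012; Tashiro et al. 2014). Tramontano et al. (2024) allow general confounding, with linear effects and a known graph. Schultheiss et al. (2024) and Schultheiss and Bühlmann (2023) develop residual diagnostics and give conditions for reading them causally. Closest in aim is the work of Janzing and Steudel (2010). For two unconfounded variables, they show that an additive noise fit in the wrong direction requires algorithmic dependence between the cause distribution and the mechanism. They treat smooth positive densities, and approximate fits on finite alphabets.

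Here we let an adversary choose the causal order, the mechanisms and the hidden confounders, for any number of variables. Only the distributions of the private noise terms are subject to chance. We show that the adversary then almost surely fails. The reason is that an unobserved private noise behaves like an instrument: residuals that are independent for a randomly chosen noise distribution must stay independent when that distribution is changed.

The assumption is a form of independence of mechanisms (Janzing and Schölkopf 2010), used in the manner of smoothed analysis (Spielman and Teng 2004). It is also related to the typicality of faithfulness (Meek 1995; Boeken et al. 2024) and to structural independence (Garrabrant 2021; Mayer 2024). The last two lines of work concern random variables specified in advance. Our residuals are chosen from an infinite-dimensional class after the distribution is seen, and our conclusions concern interventions.

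Section 2 states the assumptions. Section 3 gives the invariance result behind the causal conclusions of section 4. Section 5 treats approximate fits and finite samples, section 6 gives counterexamples to stronger claims, and section 7 concludes. Proofs are in the appendices.

## 2 CAUSAL SYSTEMS WITH PRIVATE NOISE

We consider processes with the following properties.

1. The observed vector is $x=F(h,u)\in\mathbb R^n$, with $F$ measurable. The hidden variable $h$ has an arbitrary law on an arbitrary space. The *private noises* $u_1,\dots,u_n$ are real, and $h,u_1,\dots,u_n$ are independent. We call $F$, together with the law of $h$, the *mechanism*.

2. The law of $u_i$ is a finite or countable mixture of fixed *components* $\nu_{ik}$,
$$\rho_i=\frac{\sum_k\theta_{ik}\nu_{ik}}{\sum_k\theta_{ik}},\qquad \theta_{ik}>0,\quad \sum_k\theta_{ik}<\infty. \tag{1}$$

3. The weights are drawn once, after the mechanism is fixed. The conditional law of each weight given all the others has no atoms.

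"Almost surely" will refer to the draw of $\theta$. We call $(\rho_1,\dots,\rho_n)$ *admissible* if each $\rho_i$ is some mixture of its components, with zero weights allowed.

The components are *complete* if, for each $i$, they have densities whose linear span is dense in $L^1(\mathbb R)$. By Wiener's Tauberian theorem, unit-variance gaussians with a dense set of means are complete. Dirichlet process mixtures of these gaussians are therefore covered when the base measure has full support: condition on the means, and take the ordered jumps of a gamma process as weights. One can also give nearly all the weight to a density of the adversary's choice, so the random perturbation may be arbitrarily small.

The system is *additive* if, in some unknown order of the variables,
$$x_i=f_i(x_{\text{before }i},h)+u_i. \tag{2}$$
The $f_i$ are arbitrary measurable functions. Every pair of variables may be confounded, and $h$ may interact with the observed causes in any way. Hidden mediators are included by substituting their equations.

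Next we describe what the analyst does. A *fit* consists of a set $V$ of variables, split into ordered nonempty groups $V_1,\dots,V_q$ of which all but the first are singletons, and of Borel functions $g_j$ defining the residuals
$$r_1=x_{V_1},\qquad r_j=x_{V_j}-g_j(x_{V_1\cup\dots\cup V_{j-1}})\quad(j\ge2). \tag{3}$$
The fit *passes* if $r_1,\dots,r_q$ are independent. It may be chosen with full knowledge of the law of $x$.

A LiNGAM fit uses all variables, singleton groups and linear $g_j$. Nonlinear $g_j$ give the additive noise models. The case $q=2$ is a single regression, with no model for the regressors.

## 3 FROM INDEPENDENCE TO INVARIANCE

**Proposition 1.** *Under assumptions 1–3, the following holds almost surely for all passing fits simultaneously. The residuals, with the same functions $g_j$, are independent under all admissible noise laws. Moreover, there are disjoint sets $S_1,\dots,S_q\subseteq\{1,\dots,n\}$ such that the law of $r_j$ depends only on $(\rho_i)_{i\in S_j}$.*

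In particular, for a given mechanism and grouping, either almost no $\theta$ admits a passing fit, or one fit passes for every $\theta$.

The obstacle is that $g_j$ could change with $\theta$ and so absorb the perturbation. To see why it cannot, vary one weight. A ratio of two conditional characteristic functions is then a rational function of that weight, of degree at most two. If a fit passes, this ratio equals $e^{it\Delta}$, where $\Delta$ is a difference of two values of $g_j$. Tripling $t$ cubes the ratio. This is compatible with degree two only if $\Delta$ is constant. Appendix A gives the details.

## 4 CAUSAL VALIDITY OF THE FITTED MODEL

A fit predicts the result of $\mathrm{do}(x_I=a)$, for $I$ a union of groups, in the usual way. One sets $x_I=a$, draws the other residuals independently from their observed laws, and solves (3).

**Theorem 1.** *Assume 1–3, an additive system and complete components. Almost surely, for every passing fit and every union $I$ of its groups, the predicted law of $x_{V\setminus I}$ under $\mathrm{do}(x_I=a)$ equals the true law for Lebesgue-almost every $a$.*

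Thus, if the data follow a LiNGAM distribution, the fitted coefficients are the true direct effects, and the fitted model predicts all joint interventions. The same holds for nonlinear additive noise models. A null set of values $a$ must be excepted because the $f_i$ are only measurable.

The theorem also applies when only one equation fits. If $y$ is an observed variable, $z$ is a vector of other observed variables, and $y-g(z)$ is independent of $z$ for some $g$, then
$$p(y\mid \mathrm{do}(z))=p(y\mid z),\qquad p(z\mid\mathrm{do}(y))=p(z).$$
One independence statement therefore rules out both confounding bias and reverse causation.

The proof rests on the observation that an intervention on $x_i$ amounts to replacing the density of $u_i$ by the constant 1. This resembles the control function argument of Imbens and Newey (2009), but no instrument is observed here.

For linear fits we can go beyond (2). Call two laws on $\mathbb R$ *strictly ordered* if they have a coupling with $X\le X'$ and $P(X<X')>0$. Call the system *responsive* if:

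- (R1) For each $i$, there are two admissible choices that differ only in $\rho_i$ and give strictly ordered laws of $x_i$.
- (R2) No linear combination $w^Tx$ with $w\ne0$ has the same law under all admissible choices.

Suppose each $u_i$ has two strictly ordered components. Then the following systems are responsive (Appendix B).

- *Non-additive noise.* The system is acyclic, with $x_i=f_i(x_{\text{before }i},h,u_i)$ strictly increasing in $u_i$. By the quantile transform, any acyclic model whose observed variables have atomless laws given their parents has this form.
- *Feedback.* The vector $x$ solves $x=f(x,h)+u$, where $f(\cdot,h)$ is a Euclidean contraction for each $h$, and the components are complete.

**Theorem 2.** *Assume 1–3 and a responsive system. Almost surely, the following holds for every matrix $B$ with acyclic support such that $e=(I-B)x$ has independent components.*

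*(a) Under all admissible noise laws the $e_i$ are independent, and the law of $e_i$ depends only on $\rho_i$.*

*(b) Changing $\rho_j$ alone can change the law of $x_i$ if and only if $[(I-B)^{-1}]_{ij}\neq0$.*

*(c) In the two classes above, $b_{ij}\ne0$ implies that the true system has a directed path from $x_j$ to $x_i$.*

The triangularity argument with which Shimizu et al. (2005) match independent components to variables reappears here. It now matches the fitted residuals to the noises of an unknown nonlinear system.

## 5 APPROXIMATE FITS AND FINITE SAMPLES

Exact independence cannot be established from data, so we need a quantitative result. In this section the system is additive, and we assume the following.

- Each $u_i$ has finitely many components. They have positive variances, and their vectors of first three moments affinely span $\mathbb R^3$. Four distinct translates of one such law suffice.
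- The normalized weights $\theta$ lie in a product $\Theta$ of simplices. Their density with respect to the uniform law on $\Theta$ is at most $M$.
- $E|x_i|^3\le L$ for all $i$ and all admissible noise laws.

For an order $\pi$, regress each $x_j$ on its predecessors in $\pi$ by least squares, with an intercept. Let $B_\pi$ be the matrix of slopes and $r_j$ the residuals. We measure lack of fit by
$$D_\pi=\max_j\ \max_{k,l\text{ before }j\text{ in }\pi}\big|E[r_jx_kx_l]\big|, \tag{4}$$
where $k=l$ is allowed. This is a statistic of the kind used in Ramsey's (1969) specification test.

Put $d=n(n+1)$. The letter $C$ denotes constants that depend only on $n$, $L$, $M$ and the components. **They do not depend on the mechanism.**

**Theorem 3.** *Let $0<\alpha<1$.*

*(a) With probability at least $1-\alpha$, for all orders $\pi$ and all $\theta'\in\Theta$,*
$$\big\|E_{\theta'}x-E_\theta x-(I-B_\pi)^{-1}(E_{\theta'}u-E_\theta u)\big\|\le C\alpha^{-d}D_\pi, \tag{5}$$
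*where $B_\pi$ and $D_\pi$ are computed at $\theta$.*

*(b) Fix $\pi$ and $j$, and let $S$ be the set of predecessors of $j$ in $\pi$. Fix an experiment that assigns $x_S$ at random with a bounded density $w$. Suppose that, for each $i\in S$, some admissible $\rho_i$ is uniform on an interval $J_i$ that contains $x_i-f_i(x,h)$ with probability one in the experiment. Then, with probability at least $1-\alpha$,*
$$|E_{\rm experiment}\,r_j|\le C'\alpha^{-d}\big(D_\pi+|E_\theta[r_jw(x_S)]|\big),$$
*where $C'$ depends also on $\sup w$ and the intervals.*

The left side of (5) is the error of the linear model in predicting the mean response to a noise intervention. Part (b) bounds its error in a randomized experiment, under an overlap condition. Both right sides can be estimated, which suggests the following procedure.

---

**Certified LiNGAM analysis**

1. From $N$ independent observations, choose an order $\pi$ by any method, for instance by ICA.
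2. Compute the sample versions $\widehat B_\pi$ and $\widehat D_\pi$.
3. Report the predictions of $\widehat B_\pi$ with the error bound $C\alpha^{-d}\big(\widehat D_\pi+(\alpha N)^{-1/2}\big)$.

---

**Corollary 1.** *Suppose also that $Ex_i^6\le L$ under all admissible laws, and that $N\ge C/\alpha$. With probability at least $1-2\alpha$ over the weights and the sample, (5) holds for all $\pi$ and $\theta'$ with $\widehat B_\pi$ on the left and the reported bound on the right. If the data follow a LiNGAM and $\pi$ minimizes $\widehat D_\pi$, then on the same event the bound is at most $C\alpha^{-d}(\alpha N)^{-1/2}$.*

The probability includes the draw of the noise laws. For this reason there is no conflict with the impossibility results of Robins et al. (2003) on uniformly consistent causal inference.

## 6 LIMITS OF THE GUARANTEE

**Non-gaussianity cannot replace assumption 3.** Let $k$ be the convolution of the standard gaussian and Laplace densities, and put $p(x)=k(x_1)k(x_2-x_1)$. This is a LiNGAM with an arrow of strength one. We have $k(t)\ge ce^{-|t|}$ for some $c>0$, and each derivative of $k$ is $O(e^{-|t|})$. Hence
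$$(1-\sigma^2\partial_{x_1}^2)(1-\sigma^2\partial_{x_2}^2)\,p$$
is a probability density for small $\sigma$. Give $h$ this density, and let the $u_i$ be Laplace with scale $\sigma$. Fourier transformation shows that $x=h+u$ has density $p$. Yet neither variable causes the other.

**Theorem 2 does not extend to do-interventions.** Let $h$ be uniform on $[0,1]$ and $T(v)=\frac12\operatorname{dist}(v,\mathbb Z)$. Take continuous noises and set
$$x_1=u_1+T(u_1+h),\qquad x_2=s\operatorname{sign}(x_1)+u_2,$$
where $s=1$ if the fractional part of $x_1+h$ is below $3/4$, and $s=-1$ otherwise. Each equation is strictly increasing in its noise.

Without intervention, $s=1$ exactly when the fractional part of $u_1+h$ is below $1/2$. So $s$ is a fair sign independent of $x_1$, and $B=0$ passes for all such noise laws. Under $\mathrm{do}(x_1=a)$, however, $Es=1/2$, and the law of $x_2$ depends on $a$.

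**Selection on hidden variables defeats the test.** Let $x_1=u_1$ and $x_2=h+u_2$, with $h$ standard gaussian. Retain each observation with probability $\exp(-(h-2x_1)^2/2)$. Among the retained observations, $h$ given $x_1$ is $N(x_1,1/2)$. Thus $x_2-x_1$ is independent of $x_1$ for all noise laws, although $x_1$ has no effect on $x_2$. Here the independence of $h$ and $u$ fails in the sampled population.

## 7 CONCLUSIONS AND FUTURE WORK

Linearity and the absence of confounding have been premises of the LiNGAM analysis. We have shown that, for additive systems with untuned private noise, the interventional conclusions drawn from these premises follow from the fit alone. A weaker conclusion survives non-additive noise and feedback. For mean effects in additive systems, a small lack of fit implies a proportionally small causal error.

The constants in section 5 require quantitative knowledge of how the noise laws were generated, and our proof gives constants that grow rapidly with $n$. Whether they can be made polynomial in $n$ is open. It would also be useful to have a quantitative form of Theorem 1 for nonlinear fits.

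## A PROOF OF INVARIANCE

Let $y$ be a scalar and $z$ a vector. Say that $g$ *works* for a nonzero finite measure on pairs $(z,y)$ if $y-g(z)$ and $z$ are independent under its normalization.

**Lemma 1.** *Let $P$ and $P'$ be finite measures, not both zero, and put $P_s=P+sP'$. Suppose that for infinitely many $s>0$ some $g_s$ works for $P_s$. Then each of these $g_s$ works for all $P_{s'}$ with $s'>0$.*

*Proof.* Let $\lambda$ be the $z$-marginal of $P+P'$. Disintegrate $P=\lambda(dz)Q(z,dy)$ and $P'=\lambda(dz)Q'(z,dy)$, with $Q+Q'$ a probability kernel. Put
$$q_s(z,t)=\int e^{ity}\,(Q+sQ')(z,dy).$$
This is affine in $s$, continuous in $t$, and positive at $t=0$.

Let $\mathcal T$ be a countably infinite set of the given values of $s$, containing a prescribed value $s_1$. Outside one $\lambda$-null set, for all $s\in\mathcal T$ and all $t$,
$$q_s(z,t)=q_s(z,0)\,e^{itg_s(z)}\beta_s(t),$$
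where $\beta_s$ is the characteristic function of the residual. Fix $z,z'$ outside this null set and $s_2\in\mathcal T$. Define
$$R_t(s)=\frac{q_s(z,t)\,q_s(z',0)}{q_s(z',t)\,q_s(z,0)},\qquad \Delta_s=g_s(z)-g_s(z').$$

For small $t$, the denominators of $R_t$ and $R_{3t}$ are nonzero at $s_1$ and $s_2$. Both are thus rational functions of $s$ of degree at most two, the degree being the larger of the degrees of numerator and denominator in lowest terms. At each $s\in\mathcal T$ where the denominator is nonzero, $R_t(s)=e^{it\Delta_s}$.

Hence $R_{3t}=R_t^3$ at infinitely many points, and so identically. Cubing triples the degree, so $R_t$ is constant. Therefore $e^{it\Delta_{s_1}}=e^{it\Delta_{s_2}}$ for all small $t$, and $\Delta_{s_1}=\Delta_{s_2}$.

It follows that $g_s-g_{s_1}$ is $\lambda$-almost everywhere constant for $s\in\mathcal T$, so $g_{s_1}$ works throughout $\mathcal T$. Put $r=y-g_{s_1}(z)$. For Borel sets $A,A'$, the identity
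$$P_s(z\in A,\,r\in A')\,P_s(\text{whole space})=P_s(z\in A)\,P_s(r\in A')$$
is polynomial in $s$ and holds on $\mathcal T$. It therefore holds for all $s$. ∎

**Proof of Proposition 1.** The residuals are independent exactly when each $r_j$, $j\ge 2$, is independent of the variables in the earlier groups. There are finitely many choices of a response $y$ and regressors $z$ among the observed variables. For the first assertion it is thus enough to treat one such choice.

Up to normalization, the law of $(z,y)$ is
$$P_\theta=\sum_{k_1,\dots,k_n}\theta_{1k_1}\cdots\theta_{nk_n}P_{k_1\dots k_n},$$
where $P_{k_1\dots k_n}$ is its law when $u_i\sim\nu_{ik_i}$. This is affine in each weight, so Lemma 1 applies along every coordinate line.

*Measurability.* Let $\mathcal E$ be the set of $\theta$ for which some $g$ works. Disintegrate all the $P_{k_1\dots k_n}$ over one measure that dominates their $z$-marginals. This gives a version $m_\theta(z)$ of the lower conditional median of $y$ that is jointly Borel in $(\theta,z)$. If $g$ works, then $m_\theta-g$ is constant almost everywhere. So $\theta\in\mathcal E$ exactly when $m_\theta$ works. This can be checked on countably many rectangles, so $\mathcal E$ is Borel.

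*Finite changes of the weights.* For a finite set $J$ of coordinates, let $\mathcal E_J$ consist of those $\theta$ that lie in $\mathcal E$ after every replacement of the coordinates in $J$ by positive numbers. By Lemma 1, applied one coordinate at a time, it suffices to check rational replacements. Hence $\mathcal E_J$ is Borel.

Let $a\notin J$. If a line in direction $a$ contains infinitely many points of $\mathcal E_J$, Lemma 1 shows that they all lie in $\mathcal E_{J\cup\{a\}}$. Thus $\mathcal E_J\setminus\mathcal E_{J\cup\{a\}}$ meets each such line in a finite set. By assumption 3 it has probability zero.

There are countably many pairs $(J,a)$. So, almost surely, $\theta\in\mathcal E$ implies $\theta\in\mathcal E_J$ for all $J$. By Lemma 1 again, every $g$ that works at such a $\theta$ still works after any finite change of the weights.

*All admissible laws.* Let $\vartheta$ be a finitely supported array of nonnegative weights with no zero row. As $s\to\infty$, the noise laws given by $\theta+s\vartheta$ converge in total variation to those given by $\vartheta$. Finite mixtures in turn approximate all admissible laws. Independence is preserved under these limits, which proves the first assertion.

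*Disjointness.* The residuals are now fixed functions, and this step parallels the unconditional case of Mayer's (2024) theorem. Let $S_j$ be the set of $i$ for which a change of $\rho_i$ alone can change the law of $r_j$. Changing one coordinate at a time shows that this law depends only on $(\rho_i)_{i\in S_j}$.

Suppose $i\in S_j\cap S_l$ with $j\ne l$. Choose bounded $\phi,\psi$ such that $a(\rho)=E\phi(r_j)$ and $b(\rho)=E\psi(r_l)$ both depend on $\rho_i$. By continuity, both dependences already occur among mixtures of some finite set of components.

Let $\delta a$ and $\delta b$ be the changes caused by replacing $\rho_i$ with $\rho_i'$. They are nonzero polynomials in the normalized weights of $(\rho,\rho_i')$, on a product of simplices. So at some point both are nonzero. On the corresponding segment from $\rho_i$ to $\rho_i'$, the product $ab$ has the nonzero quadratic coefficient $\delta a\,\delta b$. But $ab=E[\phi(r_j)\psi(r_l)]$ is affine on that segment, a contradiction. ∎

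## B PROOF OF CAUSAL VALIDITY

**Proof of Theorem 1.** Fix $\theta$ for which Proposition 1 holds, and fix a passing fit. Substitute the equations of the variables outside $V$ into the others, and absorb their noises into $h$. This gives a system of the form (2) on $V$ with the same interventional laws.

For each $h$, the map $x\mapsto x-f(x,h)$ is a triangular Borel bijection, and it preserves Lebesgue measure by Fubini's theorem. The same holds for $x\mapsto r$. Identifying laws with densities, we find that $x$ has density
$$\Lambda(\rho)(x)=E_h\prod_{i\in V}\rho_i\big(x_i-f_i(x,h)\big).$$
The map $\Lambda$ is positive, bounded and multilinear from $L^1(\mathbb R)^V$ to $L^1(\mathbb R^V)$.

Put $T_j=S_j\cap V$ and $T_0=V\setminus\bigcup_{j\ge1} T_j$. Let $m_j(\rho_{T_j})$ be the $r_j$-marginal of $\Lambda(\rho)$ when the other arguments are the actual noise densities. This map is also positive, bounded and multilinear. Proposition 1 gives
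$$\Lambda(\rho)(x)=\prod_{i\in T_0}\Big(\int\rho_i\Big)\prod_{j=1}^q m_j(\rho_{T_j})\big(r_j(x)\big)\quad\text{a.e.} \tag{6}$$
whenever each $\rho_i$ is a component. Because the $T_j$ are disjoint, both sides are bounded and multilinear. By completeness, (6) holds for all $\rho_i\in L^1$.

Translating $\rho_i$ translates $x_i$, and so changes its law. If $i\in V_j$, then $x_i$ is a function of $r_1,\dots,r_j$. Thus (6) implies
$$V_1\cup\dots\cup V_j\subseteq T_1\cup\dots\cup T_j\quad\text{for all }j. \tag{7}$$
In particular, $T_0$ is empty.

Now put $\rho_i=1_{[-R,R]}$ for all $i$, and let $R\to\infty$ through the integers. The left side of (6) increases to 1. Each $m_j$ increases to a limit $m_j^\infty$. Since the product tends to 1, these limits are positive and finite almost everywhere, and $\prod_jm_j^\infty(r_j)=1$ for almost every $r$. By Fubini's theorem, each $m_j^\infty$ is almost everywhere a positive constant.

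If $T_j$ were empty, $m_j^\infty$ would be a probability density, which cannot be constant. So every $T_j$ with $j\ge1$ is nonempty. By (7), the $q-j$ disjoint sets $T_{j+1},\dots,T_q$ lie in the $(q-j)$-element set $V_{j+1}\cup\dots\cup V_q$, and hence exhaust it. Therefore $T_j=V_j$ for all $j$.

Finally, take the same limit only for $i\in I$, keeping the actual densities elsewhere. For some constant $c$ we get
$$E_h\prod_{i\in V\setminus I}\rho_i\big(x_i-f_i(x,h)\big)=c\prod_{j:\,V_j\not\subseteq I}m_j(\rho_{V_j})\big(r_j(x)\big)\quad\text{a.e.}$$
For fixed $x_I=a$, the left side is the true interventional density of $x_{V\setminus I}$, and the product on the right is the predicted density. Both integrate to one, so $c=1$. ∎

**Responsiveness of the two classes.** Strictly ordered laws are distinct, as one sees from $E\arctan X$.

For non-additive noise, couple two strictly ordered components of $u_i$ and keep all other inputs fixed. This gives (R1). For (R2), do the same for the last variable, in the true order, that has a nonzero coefficient in $w$.

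For feedback, fix $h$ and let $\gamma<1$ be the contraction constant. A change $\delta u\ne0$ produces a change $\delta x\ne0$ with
$$\delta u^T\delta x\ge(1-\gamma)\|\delta x\|^2>0.$$
Changes in one coordinate give (R1). If (R2) failed for $w$, multilinearity and completeness would make the law of $w^Tx$ the same for all noise densities. But translating $u$ by $w$ strictly increases $w^Tx$.

**Proof of Theorem 2.** Number the variables so that $B$ is strictly lower triangular, put $A=(I-B)^{-1}$, and apply Proposition 1.

By (R2), each $S_j$ is nonempty. These $n$ disjoint sets are therefore singletons. Since $x_i$ is a function of $e_1,\dots,e_i$, (R1) gives $i\in S_1\cup\dots\cup S_i$. By induction $S_i=\{i\}$, which is (a).

If $A_{ij}=0$, the law of $x_i=\sum_kA_{ik}e_k$ does not depend on $\rho_j$, by (a). Suppose $A_{ij}\ne0$, and change $\rho_j$ as in (R1). Assume that the law of $x_i$ stays the same. Characteristic functions do not vanish near zero, so that of $e_j$ stays the same near zero. Then so does that of $x_j$.

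Add to $x_j$ an independent variable whose characteristic function is supported in this neighbourhood, such as a scaled Fejér variable. The two resulting laws are equal, but they are also strictly ordered. This contradiction proves (b).

In both classes, $x_i$ is a function of $h$, $u_i$ and the noises of the true ancestors of $x_i$. For feedback, this holds because the equations of $x_i$ and its ancestors form a contraction by themselves. By (b), $A_{ij}=0$ unless $j=i$ or $j$ is a true ancestor of $i$. The matrices with this property form an algebra, and $A^{-1}$ is a polynomial in $A$. So $B=I-A^{-1}$ has the property too, which is (c). ∎

## C DERIVATION OF THE ERROR BOUND

Write $\theta_i$ for the weight vector of $u_i$. Every moment of $x$ of order at most three is bounded, and is affine in each $\theta_i$.

For any set $S$, the Gram matrix of $(1,x_S)$ has determinant at least $\prod_{i\in S}\operatorname{Var}u_i\ge1/C$. Indeed, the determinant is the product of the residual variances in the true order, and $u_i$ is independent of $h$ and of all earlier variables. Inverse Gram matrices, regression coefficients and $(I-B_\pi)^{-1}$ are therefore bounded on $\Theta$.

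### From one weight vector to all

We use the inequality of Brudnyi and Ganzburg (1973). If $P$ is a polynomial of degree at most $d$ on a convex body $\Theta\subset\mathbb R^K$, and $\Omega\subseteq\Theta$ has positive volume, then
$$\sup_\Theta|P|\le\big(4K|\Theta|/|\Omega|\big)^d\sup_\Omega|P|.$$
Consequently the event $|P(\theta)|<t\sup_\Theta|P|$ has probability at most $4KMt^{1/d}$.

Multiply $E[r_jx_kx_l]$ by the Gram determinant of the regressors. The result is a determinant of moments of size at most $n+1$, hence a polynomial in $\theta$ of degree at most $d$. There are at most $n^32^n$ such polynomials. A union bound shows that, with probability at least $1-\alpha$,
$$\sup_\Theta D_\pi\le C\alpha^{-d}D_\pi(\theta)\quad\text{for all }\pi. \tag{8}$$

Fix $\pi$ and put $\varepsilon=\sup_\Theta D_\pi$. The remaining argument for (a) is deterministic.

### Regression coefficients are nearly invariant

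Write $G\approx G'$ if $|G-G'|\le C\varepsilon$ for all weights under consideration. All functions below are ratios $P/Q$ of polynomials of bounded degree with $1/C\le Q\le C$. Norms on polynomials of bounded degree are equivalent. Hence *a relation $\approx$ may be differentiated* a bounded number of times.

Fix an index $m$. By the assumption on the components, there are constant directional derivatives $\partial_1,\partial_2,\partial_3$ in $\theta_m$ with $\partial_aEu_m^b=\delta_{ab}$ for $a,b\in\{1,2,3\}$. Let $\partial$ denote an arbitrary derivative in $\theta_m$ along a bounded direction.

Let $G$ be a monomial in variables that truly precede $x_m$, with $\deg G+p\le3$. Expanding $(f_m+u_m)^p$ gives
$$\partial_aE[Gx_m^p]=\begin{cases}0,&a>p,\\ EG,&a=p,\end{cases}\qquad \partial E[Gx_m]=(\partial Eu_m)\,EG. \tag{9}$$

We will also use the following rule:

> (∗) If $H$ and $H\cdot Ex_m$ are both $\approx$ affine in $\theta_m$, then $\partial H\approx0$.

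To prove it, apply $\partial_1\partial$ to the product. This gives $\partial H+(\partial Eu_m)\partial_1H\approx0$. Take $\partial=\partial_1$ first, and then a general $\partial$.

Let $y$ be a linear combination of the $x_i$ with bounded constant coefficients, and put $x_0=1$. Say that bounded functions $b_k(\theta)$ of the above form *nearly fit* $y$ on $S$ if
$$E[y\Phi]\approx\sum_{k\in S\cup\{0\}}b_k\,E[x_k\Phi] \tag{10}$$
for all monomials $\Phi$ in $x_S$ of degree at most two. The least squares coefficients for $\pi$ have this property.

**Lemma 2.** *Hold the weights outside $S$ fixed. If $b$ nearly fits $y$ on $S$, then $b$ varies by at most $C\varepsilon$ as $\theta_S$ varies.*

*Proof.* We use induction on $|S|$, the empty case being trivial. Let $m$ be the last element of $S$ in the true order. Put $U=(1,x_{S\setminus\{m\}})^T$ and $\Gamma=E[UU^T]$, which does not depend on $\theta_m$. Write $b=(a,c)$ with $c=b_m$. Then (10) contains
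$$E[yU]\approx\Gamma a+c\,E[x_mU], \tag{11}$$
$$E[yx_mU]\approx E[x_mUU^T]\,a+c\,E[x_m^2U], \tag{12}$$
$$E[yx_m^2]\approx a^TE[x_m^2U]+c\,E[x_m^3]. \tag{13}$$
Every moment here has vanishing second derivatives in $\theta_m$. We use (9) throughout.

Relation (11) and the first row of (12) are the normal equations. Their matrix has a bounded inverse and is annihilated by $\partial_3$. Hence $\partial_3^2b\approx0$. Applying $\partial_3^2$ to (13) then gives $\partial_3c\approx0$.

Applying $\partial_1\partial_3$ to (11) gives $\partial_1\partial_3a\approx0$. Applying it to (12) then gives $\Gamma\partial_3a\approx0$. So $\partial_3b\approx0$, and applying $\partial_3$ to (13) yields
$$c\approx\partial_3E[yx_m^2].$$
The right side does not depend on $\theta_m$. Thus $\partial c\approx0$ in every direction.

Next, $\partial_1\partial$ applied to (11) gives $\partial_1\partial a\approx0$. Applied to (12), it gives
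$$\Gamma\big(\partial a+(\partial Eu_m)\partial_1a\big)\approx0.$$
As in (∗), we conclude that $\partial a\approx0$. So all of $b$ is nearly constant in $\theta_m$.

Now apply $\partial_2$ to (12):
$$c\,E[U]\approx\partial_2E[yx_mU].$$
For $l\in S\setminus\{m\}$, this shows that $c$ and $c\,Ex_l$ are $\approx$ affine in $\theta_l$. By (∗) for the index $l$, the function $c$ is nearly constant in $\theta_l$ too.

Thus $c\approx c_0$ for a bounded constant $c_0$, and $a$ nearly fits $y-c_0x_m$ on $S\setminus\{m\}$. The induction hypothesis completes the proof. ∎

### Proof of Theorem 3

Let $y=x_j$, let $S$ be its set of predecessors in $\pi$, and let $b$ be the least squares coefficients. Let $S'$ consist of the elements of $S$ that truly precede $j$.

*Step 1: $b_m\approx0$ for $m\in S\setminus S'$.* If this set is nonempty, take its last element $m$ in the true order. By (9), $\partial_3$ annihilates every moment in (11)–(13) except $Ex_m^3$. The normal equations give $\partial_3b\approx0$, and then (13) gives $b_m\approx0$. The other coefficients therefore nearly fit $y$ on $S\setminus\{m\}$. Repeat until $S'$ remains.

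*Step 2: $b$ is nearly constant in $\theta_S$, and its slopes are nearly constant in $\theta_j$.* By step 1, $b$ is within $C\varepsilon$ of the least squares coefficients on $S'$, padded with zeros. These do not depend on $\theta_{S\setminus S'}$. Their slopes do not depend on $\theta_j$, since $u_j$ is independent of $x_{S'}$. Lemma 2 covers $\theta_{S'}$.

*Step 3: for $l\in S$, the mean $Ex_l$ is nearly constant in $\theta_j$.* The normal equation for $x_l$ reads
$$E[x_jx_l]-\sum_{k\in S}b_kE[x_kx_l]=b_0\,Ex_l.$$
By step 2, the left side is $\approx$ affine in $\theta_j$. By steps 1 and 2, $b_0-Ex_j\approx-\sum_{k\in S'}b_kEx_k$ is nearly constant in $\theta_j$. So $Ex_l\cdot Ex_j$ is $\approx$ affine in $\theta_j$, and (∗) applies with $H=Ex_l$.

*Part (a).* Freeze the coefficients of $r_j$ at their values for $\theta$, so that $E_\theta r_j=0$. Move from $\theta$ to $\theta'$ in three stages.

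1. Change $\theta_S$. By step 2, $Er_j$ stays within $C\varepsilon$ of zero.
2. Change $\theta_j$. Then $Ex_j$ moves by exactly $E_{\theta'}u_j-E_\theta u_j$. By step 3, $Ex_S$ moves by at most $C\varepsilon$.
3. Change $\theta_i$ for each $i$ after $j$ in $\pi$. By step 3 for the regression of $x_i$, both $Ex_j$ and $Ex_S$ move by at most $C\varepsilon$.

Doing this for every $j$ gives
$$\big\|(I-B_\pi)(E_{\theta'}x-E_\theta x)-(E_{\theta'}u-E_\theta u)\big\|\le C\varepsilon.$$
Multiplying by $(I-B_\pi)^{-1}$ and using (8) proves (5).

*Part (b).* Write $r_j^\theta$ for the residual fitted at $\theta$. The product of $E_\theta[r_j^\theta w(x_S)]$ and the Gram determinant is one more polynomial of degree at most $d$. Adding it to the union bound gives, together with (8),
$$\sup_{\theta'}|E_{\theta'}[r_j^{\theta'}w(x_S)]|\le C\alpha^{-d}|E_\theta[r_j^\theta w(x_S)]|.$$

Choose $\theta'$ to agree with $\theta$ outside $S$ and to give the uniform laws on $S$. Given $h$ and the noises outside $S$, the density of $x_S$ under $\theta'$ is
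$$\prod_{i\in S}|J_i|^{-1}\,1_{J_i}(x_i-f_i).$$
The other variables are the same functions of $x_S$, $h$ and those noises as in the experiment. The overlap condition therefore gives
$$E_{\rm experiment}\,r_j^\theta=\Big(\prod_{i\in S}|J_i|\Big)E_{\theta'}[r_j^\theta w(x_S)].$$
By step 2, replacing $r_j^\theta$ with $r_j^{\theta'}$ on the right changes it by at most $C'\varepsilon$. This proves (b). ∎

**Proof of Corollary 1.** Given $\theta$, Chebyshev's inequality shows that, with probability at least $1-\alpha$, all sample moments of order at most three are within $C(\alpha N)^{-1/2}$ of their expectations. For $N\ge C/\alpha$, the Gram determinants are bounded below throughout this neighbourhood. There, $(I-B_\pi)^{-1}$ and $D_\pi$ are Lipschitz functions of the moments, uniformly in $\pi$. Substituting the sample versions in (5) gives the first claim.

For a LiNGAM, $D_\pi=0$ in a causal order. Hence $\min_\pi\widehat D_\pi\le C(\alpha N)^{-1/2}$, which gives the second claim. ∎
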